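# Dyadic-SGD: Optimal Distributed Non-Convex SGD with Arbitrary Channels and Local Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization, sparsification and local computation are usually analyzed for one algorithm and one family of compressors at a time. We determine, up to logarithmic factors, how many rounds are needed to find an $\epsilon$-stationary point of a smooth non-convex objective over *every* memoryless channel from the workers to a master, among *all* algorithms. Apart from one initial gradient estimate, the answer is the gradient descent count $L\Delta/\epsilon^2$ times a price that depends only on how fast the channel can estimate a mean. A simple method, *Dyadic-SGD*, attains this bound. The main result is the converse, which turns an arbitrary optimizer into a mean estimator on the same channel. For weakly convex objectives with similar workers and exact local gradients, we show that local model updates replace $L$ by the dissimilarity and leave the price unchanged, so the two savings multiply. As applications we obtain tight rates for bit-limited, asynchronous, partially participating and wireless systems.

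## 1 Introduction

Large models are commonly trained by stochastic gradient descent (SGD) on $R$ workers, each with its own dataset, and a master that combines their results. When the dimension $d$ is large, sending a gradient can cost much more than computing it. Three remedies are in wide use:

1. *Shorter messages*, obtained by quantization or sparsification.
2. *Fewer messages*, obtained by skipping rounds or hearing from only some workers.
3. *More local computation* between messages.

Basu, Data, Karakus and Diggavi [BDKD19] combined all three in Qsparse-local-SGD. Suppose that messages are sent every $H$ steps with compression coefficient $\gamma$. For smooth non-convex objectives, their method keeps the rate of uncompressed SGD over $T_{\rm loc}$ local steps if $H/\gamma=O(T_{\rm loc}^{1/4}/R^{3/4})$.

That is a sufficient condition for one algorithm, and it leaves two questions open. What is the best that any combination of these techniques can achieve on a given communication system? Do the savings from compression and from local computation compound? In this work we address both questions for non-convex objectives, treating the communication system as a black box.

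### 1.1 Related Work

**Lower bounds.** The sequential lower bounds of [CDHS20, ACD+23] use a chain of hidden directions that must be found one after another. Distributed versions [HCYY22, TPIR24, Tyu25] fix a randomly sparsifying compressor and consider zero-respecting algorithms, which only use coordinates that a gradient has revealed. The convex bounds of [HHY23] have similar restrictions. These results do not rule out better codes. The bounds of [WBSS21, PWW+22] limit the number of rounds but not the messages.

Information-theoretic bounds that allow arbitrary quantizers [MT20, ACMT21, Kim26] embed a *single* estimation problem in a convex objective. They therefore do not capture the factor $L\Delta/\epsilon^2$. Mean estimation itself is well understood for many channels [SYKM17, BGM+16, BHÖ20].

Closest to our hard instance is the "dense weak hiding" construction for finite sums, due to Peng et al. and presented in [Zho26, Appendix D]. It places a specific averaging problem behind each gate of a chain, in a separate block of coordinates. We allow an arbitrary averaging problem and use one block for all stages, which matters when communication cost grows with dimension. We also use the random embedding of direct-sum arguments [GMN14], and a minimax and boosting step in the spirit of [Imp95].

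**Algorithms.** Dyadic-SGD is assembled from known ideas: normalized steps [FLLZ18], nested or tree-structured gradient differences [ZXG18, ABG+23], and compression of those differences [GBLR21]. Its version with local model updates uses the drift correction of [SSZ14, KKM+20] and the Moreau envelope analysis of [DD19].

### 1.2 Contributions

We minimize
$$f(x)=\frac1R\sum_{r=1}^R f^{(r)}(x),\qquad f^{(r)}(x)=\mathbb E_{i\sim\mathcal D_r}[f_i(x)],$$
where $R\ge2$, each $f^{(r)}$ is $L$-smooth, and $f(0)-\inf f\le\Delta$. Let $M(a,\epsilon)$ be the number of rounds the channel needs to estimate, within $\epsilon$, the mean of $R$ vectors of norm at most $a$ that the workers observe with noise.

1. **A characterization for every channel.** Up to logarithmic factors in rounds and accuracy, and apart from the initial gradient estimate, the optimal number of rounds in high dimension is
$$\frac{L\Delta}{\epsilon^2}\cdot\sup_{a\le L\Delta/\epsilon}\frac{\epsilon}{a}\,M(a,\epsilon).$$
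See Theorems 1 and 2. The lower bound allows arbitrary codes, memory, interaction, shared randomness and local model updates.

2. **The value of local model updates.** Under smoothness alone they are not needed on any channel. For similar workers and weakly convex $f$, with exact gradients, they replace $L$ by the dissimilarity $\zeta$, and this is optimal (Theorem 3).

3. **Explicit rates** for four standard channels (Corollary 2).

### 1.3 Paper Organization

Section 2 defines channels and their price. Section 3 gives the algorithm and the converse, and Section 4 treats local model updates. Section 5 evaluates the price for specific channels. Complete proofs are in the appendices. Throughout, $C$ denotes a sufficiently large universal constant.

## 2 Channels and Mean Estimation

### 2.1 Channels

**Definition 1 (Channel).** A channel consists of two Markov kernels $W^{\downarrow},W^{\uparrow}$ on standard Borel spaces and an integer $H\ge1$. Round $t$ has three phases.

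1. *Download.* The master chooses a control $c_t$, and a set of workers $A_t\sim W^{\downarrow}(\cdot\mid c_t)$ is drawn. Each of them receives the transcript $(A_s,Y_s)_{s<t}$.
2. *Local computation.* Each worker that has downloaded at least once takes $H$ local steps. In a step it chooses two points and learns $\nabla f_i$ at both, for a fresh sample $i\sim\mathcal D_r$.
3. *Upload.* Each worker chooses a symbol $m_t^{(r)}$. The master observes $A_t$ and $Y_t\sim W^{\uparrow}(\cdot\mid c_t,A_t,m_t^{(1)},\dots,m_t^{(R)})$.

The kernels use fresh randomness in each round. Every choice is an arbitrary measurable function of a public random seed and of what the party has seen. The master produces the output after a fixed number of rounds.

As in [BDKD19], downloads are not compressed. Protocols can be run one after another: in each, a worker waits for a new download, from which it learns its current task. Examples of channels include:

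1. *Digital links.* All workers download, and each uploads $B$ bits.
2. *Asynchronous links.* Each download and each upload succeeds independently with probability $p$. Messages are unrestricted.
3. *Client selection.* The master picks $b\le R$ workers. Only they download and upload, without restriction.
4. *Over-the-air aggregation.* All workers download, and $Y_t=\sum_r m_t^{(r)}+Z_t$, with $m_t^{(r)}\in[-\sqrt P,\sqrt P]^D$ and $Z_t\sim N(0,I_D)$.

### 2.2 Mean Estimation

Fix $\sigma\ge0$. The variance of a random vector $\xi$ means $\mathbb E\|\xi-\mathbb E\xi\|^2$.

**Definition 2 (Mean estimation).** Worker $r$ has an unknown law on $\mathbb R^d$ with mean $v_r$, where $\|v_r\|\le a$, and variance at most $\sigma^2$. A local step returns one fresh sample. We write $M_d(a,\epsilon)$ for the least number of rounds in which the master can guarantee $\mathbb E\|\hat v-\frac1R\sum_rv_r\|^2\le\epsilon^2$. We write $\mathrm{Mean}(a,\epsilon)$ for a protocol that attains it.

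Note that $M_d(a,\epsilon)=0$ when $a\le\epsilon$.

**Definition 3 (Price).** Given $L$, $\Delta$ and a bound $G$ on the initial local gradients, let
$$\rho_d(\epsilon)=\sup_{0<a\le L\Delta/\epsilon}\frac\epsilon aM_d(a,\epsilon),\qquad \Phi_d(\epsilon)=M_d(G,\epsilon)+\frac{L\Delta}{\epsilon^2}\rho_d(\epsilon).\tag{1}$$
We call $\rho_d$ the price of the channel.

The function $\Phi_d$ is non-increasing. To interpret it, consider a descent path of length $\Delta/\epsilon$. Along this path the local gradients can change by $a$ about $L\Delta/(a\epsilon)$ times, and averaging one such change costs $M_d(a,\epsilon)$.

### 2.3 From Coarse to Accurate Estimates

The converse will first produce only a weak estimator. For $S\subseteq[R]$, put $v_S=|S|^{-1}\sum_{r\in S}v_r$.

**Definition 4 (Easy class).** Let $\mathcal P_d(S,\alpha,\varsigma)$ consist of the tuples of laws on $\mathbb R^d$, indexed by $r\in S$, with $\|v_r\|\le\alpha$, variances at most $\varsigma^2$, and $\|v_S\|\le1$. The class is *$h$-easy* if, for every finitely supported prior on it, some $h$-round protocol achieves $\|\hat v-v_S\|\le1/20$ with probability at least $0.9$ under that prior.

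**Lemma 1 (Amplification).** Let $a\ge2\beta_0>0$, and suppose that $\mathcal P_d(S,2a/\beta_0,\sigma/\beta_0)$ is $h$-easy. Then some protocol with $O(h\log^2(a/\beta_0))$ rounds estimates $v_S$ with mean squared error at most $2\beta_0^2$, on every instance of Definition 2.

Lemma 1 is proved in Appendix A.

## 3 Distributed Operation over an Arbitrary Channel

For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{\nu(k)}$. We use the convention $0/\|0\|=0$.

> **Algorithm 1: Dyadic-SGD**
>
> Set $J=\lceil\log_2(8L\Delta/\epsilon^2)\rceil$, $K=2^J$, $\eta=\epsilon/(2L)$, $\epsilon_0=\epsilon/(8(J+1))$ and $x_0=0$.
>
> For $k=0,\dots,K-1$:
> 1. If $k=0$, let $g_0$ be the output of $\mathrm{Mean}(G,\epsilon_0)$ on the samples $\nabla f_i(0)$.
> 2. If $k\ge1$, run $\mathrm{Mean}(2^{\nu(k)}\epsilon/4,\epsilon_0)$ on the samples $\frac12(\nabla f_i(x_k)-\nabla f_i(x_{k^-}))$. With its output $\hat v$, set $g_k=g_{k^-}+2\hat v$.
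> 3. Set $x_{k+1}=x_k-\eta g_k/\|g_k\|$.
>
> Output $x_k$ for a uniformly random $k<K$.

### 3.1 Assumptions

1. **Smoothness:** each $\nabla f^{(r)}$ is $L$-Lipschitz.
2. **Bounded variance:** for $i\sim\mathcal D_r$, the vector $\nabla f_i(x)$ has mean $\nabla f^{(r)}(x)$ and variance at most $\sigma^2$.
3. **Initialization:** $f(0)-\inf f\le\Delta$, and $\|\nabla f^{(r)}(0)\|\le G$ for every $r$.

Gradients need not be bounded away from the origin. Let $T^*(\epsilon)$ be the least number of rounds in which some algorithm guarantees $\mathbb E\|\nabla f(x)\|\le\epsilon$ on all such problems in $\mathbb R^d$.

### 3.2 Main Results

**Theorem 1 (Mean estimation gives optimization).** Let $L\Delta\ge\epsilon^2$. On every channel, Algorithm 1 achieves $\mathbb E\|\nabla f(x)\|\le\epsilon$ in at most $\Phi_d(\epsilon_0)$ rounds.

**Theorem 2 (Optimization gives mean estimation).** Let $G\ge C\epsilon$ and $L\Delta\ge C\epsilon^2$. Consider any channel and any integer $T\ge\max\{1,T^*(\epsilon)\}$, and put
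$$\ell=\ln\Big(RHT\cdot\frac{L\Delta}{\epsilon^2}\cdot\frac G\epsilon\Big).$$
If $d\ge C\ell L\Delta/\epsilon^2$, then for $d'=\lfloor d/(C\ell)\rfloor$,
$$\Phi_{d'}(C\epsilon)\le C\ell^2\,T.$$

Splitting the coordinates into $m=\lceil d/d'\rceil=O(\ell)$ blocks shows that $M_d(a,\sqrt m\,\epsilon)\le mM_{d'}(a,\epsilon)$. The two theorems therefore combine as follows.

**Corollary 1 (Characterization).** Under the conditions of Theorem 2 with $T=T^*(\epsilon)$,
$$\frac{\Phi_d(C\sqrt\ell\,\epsilon)}{C\ell^3}\ \le\ T^*(\epsilon)\ \le\ \Phi_d\Big(\frac{\epsilon}{C\ell}\Big).$$

Algorithm 1 evaluates gradients only at the master's iterates, and its workers keep no state between calls. Hence, under Assumptions 1–3, neither local model updates nor error memories carried across iterations improve the worst case on any channel, beyond the logarithmic slack.

### 3.3 Proof Outlines

#### 3.3.1 Proof Outline of Theorem 1

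Each $g_k$ is a sum of at most $J+1$ estimates, so its expected error is at most $\epsilon/4$. Calls of radius $a$ occur $O(L\Delta/(a\epsilon))$ times. Appendix B.1 has the details.

#### 3.3.2 Proof Outline of Theorem 2

We build an objective that forces the optimizer to solve $n$ mean estimation problems in sequence. A set $S$ of workers holds the data, and the remaining workers hold *locks*. Lock $j$ opens near the $j$th mean and reveals a *key* to the next problem.

Fix $S$ with $|S|\ge R/3$ and $R-|S|\ge R/3$. Fix non-increasing $C^2$ functions $\theta,\Psi,\Omega,\Gamma:[0,\infty)\to[0,\infty)$, each constant near zero, such that:

- $\theta=1$ on $[0,\frac18]$ and $\theta=0$ on $[\frac14,\infty)$;
- $\Psi'\le-1$ on $[\frac18,\frac14]$ and $\Psi=0$ on $[\frac12,\infty)$;
- $\Omega'\le-2$ on $[\frac14,2]$ and $\Omega=0$ on $[3,\infty)$;
- $\Gamma=1$ on $[0,\frac1{400}]$ and $\Gamma=0$ on $[\frac1{200},\infty)$.

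Let $\chi(y)=\phi(\|y\|)y/\|y\|$, where $\phi$ is smooth, $0\le\phi'\le1$, $\phi(t)=t$ on $[0,2]$, and $\phi$ is constant on $[3,\infty)$. Then $\|\chi\|\le3$ and $\|D\chi\|\le1$.

Set
$$\Lambda=2RHT^2,\qquad q=\lceil5000\ln\Lambda\rceil,\qquad d_0=\lceil3\ln(100((n+1)\Lambda+1))\rceil.$$
A point is $x=(y,z_1,\dots,z_{n+1})$, with $y\in\mathbb R^{qd'}$ and $z_j\in\mathbb R^{d_0}$. Any further coordinates enter only through $\|x\|^2$.

The keys are unit vectors $e_1,\dots,e_{n+1}\in\mathbb R^{d_0}$. Define
$$s_j=\|z_j-e_j\|,\qquad\theta_j=\theta(s_j),\qquad\theta_0=1,\qquad\pi_j=\theta_j\prod_{i>j}(1-\theta_i).$$
The weights $\pi_0,\dots,\pi_{n+1}$ sum to one. They smoothly select the last key that is in place.

For $1\le j\le n$, each $r\in S$ has a law on $\mathbb R^{qd'}$ with mean $w_r^j$. Put $w_r^0=0$ and $w^j=|S|^{-1}\sum_{r\in S}w_r^j$. For a universal constant $K_0$, define
$$F_r(x)=\frac12\|x\|^2-K_0\sum_{j=1}^{n+1}\Psi(s_j)-\begin{cases}\dfrac R{|S|}\displaystyle\sum_{j=0}^n\pi_j\langle w_r^j,\chi(y)\rangle,&r\in S,\\[3mm]\dfrac R{R-|S|}\displaystyle\sum_{j=0}^n\pi_j\,\Gamma(\|y-w^j\|)\,\Omega(s_{j+1}),&r\notin S.\end{cases}\tag{2}$$
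For $r\in S$, a sample function is obtained by replacing $w_r^1,\dots,w_r^n$ with independent samples from their laws. The other workers have exact gradients. Let $F=\frac1R\sum_rF_r$.

Call the instance *admissible* if $\|w_r^j\|\le\alpha$, $\|w^j\|\le1$, and all the laws have variance at most $\varsigma^2$. Here $\alpha\ge1$ and $n\ge1$.

**Lemma 2 (Hard function).** There are universal constants $K_0$ and $C_0\ge1$ such that every admissible instance has the following properties.

(i) Each $\nabla F_r$ is $C_0\alpha$-Lipschitz, and the sample gradients are unbiased with variance at most $C_0^2\varsigma^2$. Also $\|\nabla F_r(0)\|\le C_0$ and $F(0)-\inf F\le C_0n$.

(ii) If $s_{n+1}\ge1/4$, then $\|\nabla F(x)\|\ge1/400$.

**Lemma 3 (Extracting an estimator).** Suppose that a $T$-round algorithm achieves $\mathbb E\|\nabla F(x)\|\le1/40000$ on every admissible instance. Then $\mathcal P_{d'}(S,\alpha,\varsigma)$ is $\lfloor100T/n\rfloor$-easy.

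The idea behind Lemma 3 is that a typical stage lasts $O(T/n)$ rounds. We place a real estimation problem at a random stage and simulate the earlier stages from the public seed. The master can then list all queries of the lock holders, and one of them is close to the answer.

The master does not know which query this is. We therefore hide the real problem among $q-1$ decoys with known answers, and use the decoys to select from the list.

Lemmas 1 and 3, applied to both halves of the workers, give Theorem 2. See Appendices B.2–B.4.

## 4 Distributed Operation with Local Model Updates

Local model updates become useful when the workers' objectives are related. In this section $\sigma=0$, and we add one assumption.

4. **Similarity and weak convexity:** for some $0<\zeta\le L$, each $\nabla(f^{(r)}-f)$ is $\zeta$-Lipschitz, and $f+\frac\zeta2\|\cdot\|^2$ is convex.

Put $\lambda=22\zeta$ and $f_\lambda(x)=\min_y\{f(y)+\frac\lambda2\|y-x\|^2\}$, with minimizer $p(x)$. Then
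$$\nabla f_\lambda(x)=\lambda(x-p(x))=\nabla f(p(x)).$$
Following [DD19], we measure stationarity by $\|\nabla f_\lambda(x)\|$.

> **Algorithm 2: Dyadic-SGD with local model updates**
>
> Set $J=\lceil\log_2(32\lambda\Delta/\epsilon^2)\rceil$, $K=2^J$, $\eta=\epsilon/(4\lambda)$, $\epsilon_0=\epsilon/(1500(J+1))$ and $x_0=0$.
>
> For $k=0,\dots,K-1$:
> 1. If $k=0$, obtain $g_0$ as in Algorithm 1. Otherwise set $g_k=g_{k^-}+\hat w$, where $\hat w$ estimates $\nabla f(x_k)-\nabla f(x_{k^-})$ by the recentering procedure of Appendix C.
> 2. Start a call to $\mathrm{Mean}(2\epsilon,\epsilon_0)$. On downloading, worker $r$ takes $H$ gradient steps of size $1/(23L)$, from $x_k$, on
> $$\varphi_r(y)=f^{(r)}(y)+\langle g_k-\nabla f^{(r)}(x_k),y\rangle+\tfrac\lambda2\|y-x_k\|^2 .$$
> If it ends at $p_r$, its input to the call is $2\epsilon\,(x_k-p_r)/\|x_k-p_r\|$.
> 3. Divide the output by $2\epsilon$ and project it onto the unit ball, obtaining $\hat u$. Set $x_{k+1}=x_k-\eta\hat u$.
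>
> Output $x_k$ for a uniformly random $k<K$.

### 4.1 Main Results

Let $\Phi^\zeta_d$ be (1) with $L$ replaced by $\zeta$, and let $\ell_0=\ln(L\Delta/\epsilon^2)$.

**Theorem 3 (The savings multiply).** Let $\sigma=0$ and $\zeta\Delta\ge C\epsilon^2$, and let Assumptions 1–4 hold. The following statements hold on every channel.

(i) If $H\ge4L/\zeta$, Algorithm 2 achieves $\mathbb E\|\nabla f_\lambda(x)\|\le\epsilon$ in at most $C\ell_0^2\,\Phi_d^\zeta(\epsilon/(C\ell_0))$ rounds.

(ii) Let $H$ be arbitrary, $G\ge C\epsilon$ and $d\ge C\ell\zeta\Delta/\epsilon^2$. Every $T$-round algorithm with this guarantee satisfies $T\ge\Phi_d^\zeta(C\sqrt\ell\,\epsilon)/(C\ell^3)$.

### 4.2 Proof Outline

Each worker's displacement points roughly along $\nabla f_\lambda(x_k)$, so constant relative accuracy suffices to aggregate the displacements. The gradient differences can be large, but their spread across the workers is controlled by $\zeta$. Recentering removes their common part at a logarithmic cost. Part (ii) follows from Theorem 2. Appendix C gives the proof.

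## 5 Results for Specific Channels

Here $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of the problem and channel parameters.

**Corollary 2.** Under the conditions of Corollary 1, suppose that $L\Delta/\epsilon^2\ge CR$. Then $T^*(\epsilon)=\tilde\Theta(\rho\,L\Delta/\epsilon^2)$, with $\rho$ as follows.

| Channel | Price $\rho$ |
|---|---|
| Digital links, with $\omega=d/B$ and $s=\sigma^2/(RH\epsilon^2)$ | $1+s+\sqrt{\omega s}+\omega/\sqrt R$ |
| Asynchronous links, $\sigma=0$ | $1+1/(p\sqrt R)$ |
| Client selection, $\sigma=0$ | $1+\sqrt R/b$ |
| Over-the-air aggregation, $\sigma=0$ | $1+\frac dD\big(1+\frac1{RP}\big)$ |

The proof is in Appendix D. It uses only facts about mean estimation.

**Digital links.** This row covers the synchronous operation of [BDKD19] with any encoding into $B$ bits. The uncompressed rate $T_{\rm loc}=HT\asymp L\Delta\sigma^2/(R\epsilon^4)$ is attainable, up to logarithms, exactly when
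$$H\Big(1+\frac dB\Big)\lesssim\frac{\sigma^2}{R\epsilon^2}\asymp\sigma\sqrt{\frac{T_{\rm loc}}{L\Delta R}}.$$
For identical workers and zero-respecting methods with random sparsification, [TPIR24, Tyu25] obtain the analogous price with $\omega/R$ in place of $\omega/\sqrt R$.

**Asynchronous links and client selection.** Independent connection times give a price far below the mean waiting time $1/p$. A related effect for convex problems appears in [GW20]. The third row recovers, up to logarithms, the $\sqrt R$ lower bound for individually smooth finite sums, while allowing local steps.

**Local model updates.** In the setting of Theorem 3, the same calculation applies with $\zeta$ in place of $L$. Digital links then need
$$\tilde\Theta\Big(\frac{\zeta\Delta}{\epsilon^2}\Big(1+\frac d{B\sqrt R}\Big)\Big)$$
rounds. Local updates save a factor $L/\zeta$ in rounds, and compression simultaneously saves a factor $\sqrt R$ in message length.

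## 6 Conclusion

On every memoryless channel, distributed non-convex optimization and mean estimation are equivalent through formula (1), up to logarithmic factors in rounds and accuracy. A better mean estimator yields an optimizer with the corresponding guarantee, and a mean estimation lower bound applies to all optimizers.

The converse needs high dimension and lets the workers have different objectives. The model excludes compressed downloads and channels with memory, including the general asynchronous schedules of [BDKD19]. Theorem 3 needs exact gradients and weak convexity. We do not prove an analogous characterization for convex objectives.

## Appendix A: Omitted Details from Section 2

We use the *median trick* [NY83]. Suppose that each of $m$ independent estimates is within $\delta$ of a target with probability at least $3/4$. Return an estimate that has more than half of the estimates within distance $2\delta$. By Hoeffding's inequality, with probability at least $1-e^{-m/8}$ such an estimate exists and is within $3\delta$ of the target.

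**Proof of Lemma 1.** Put $\alpha=2a/\beta_0$ and $\varsigma=\sigma/\beta_0$. Call an instance *inner* if $\|v_r\|\le\alpha/2$, $\|v_S\|\le1/2$, and its variances are at most $\varsigma^2/4$.

*Step 1: removing the prior.* Let the workers project each sample onto a large ball and round it to a fine finite net of that ball.

Projection onto a ball of radius $\varrho$ moves the mean by at most $\mathbb E\|\xi\|^2/\varrho$ and does not increase the variance. Rounding changes the mean and the standard deviation by at most the mesh, and it preserves zero variance. We can therefore fix the ball and the net so that, on all inner instances, means move by at most $0.01$ and variances stay at most $\varsigma^2$.

The resulting instances lie in the set $\mathcal P'$ of members of $\mathcal P_d(S,\alpha,\varsigma)$ supported on the net. This set is totally bounded in total variation, and an $h$-round protocol sees at most $RHh$ samples. So there is a finite $\mathcal N\subseteq\mathcal P'$ such that each member of $\mathcal P'$ has a neighbor in $\mathcal N$ with two properties:

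- their values of $v_S$ differ by at most $0.01$;
- under every $h$-round protocol, their output laws differ by at most $0.01$ in total variation.

The vectors of success probabilities of $h$-round protocols form a convex subset of $[0,1]^{\mathcal N}$, because the seed can mix protocols. By Definition 4 and the minimax theorem, one protocol succeeds with probability at least $0.89$ on every member of $\mathcal N$.

On every inner instance, this protocol has error at most $0.07$ with probability at least $0.88$. With $m$ repetitions, the median trick gives error at most $1/4$ with probability at least $1-e^{-m/8}$.

*Step 2: halving the error.* Start with $\hat v=0$ and $\beta=a$. We maintain $\|\hat v\|\le a$ and, barring a failure, $\|\hat v-v_S\|\le\beta$.

While $\beta>\beta_0$, the samples $(\xi-\hat v)/(2\beta)$ form an inner instance. Apply Step 1, add $2\beta$ times its output to $\hat v$, project onto the ball of radius $a$, and halve $\beta$.

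There are $\lceil\log_2(a/\beta_0)\rceil$ passes. With $m=O(\log(a/\beta_0))$, the total failure probability is at most $(\beta_0/2a)^2$. The final error is at most $\beta_0$ without a failure and at most $2a$ otherwise. ∎

## Appendix B: Omitted Details from Section 3

### B.1 Proof of Theorem 1

We have $\|x_k-x_{k^-}\|\le\eta2^{\nu(k)}$. So the samples in step 2 have means of norm at most $a_\nu=2^\nu\epsilon/4$, where $\nu=\nu(k)$, and variance at most $\sigma^2$. Every call is therefore valid, conditionally on the past.

The sequence $k,k^-,(k^-)^-,\dots$ reaches zero in at most $J$ steps, and the true gradient differences telescope. Hence
$$\mathbb E\|g_k-\nabla f(x_k)\|\le2(J+1)\epsilon_0=\epsilon/4.$$

For all vectors $v$ and $g$,
$$\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|.\tag{3}$$
By smoothness,
$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|g_k-\nabla f(x_k)\|+\frac{L\eta^2}2.$$
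Summing over $k$ gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|\le\frac\Delta{\eta K}+\frac\epsilon2+\frac{L\eta}2\le\epsilon.$$

It remains to count rounds. Since $K\le16L\Delta/\epsilon^2$, each $\nu<J$ has $a_\nu\le L\Delta/\epsilon_0$. The number of calls of radius $a_\nu$ is
$$\frac K{2^{\nu+1}}\le\frac{2L\Delta}{a_\nu\epsilon}=\frac1{4(J+1)}\cdot\frac{L\Delta}{a_\nu\epsilon_0}.$$
Multiplying by $M_d(a_\nu,\epsilon_0)$, summing over $\nu$, and adding the first call gives at most $\Phi_d(\epsilon_0)$. ∎

### B.2 Proof of Lemma 2

The four profiles are constant near zero and near infinity. So their radial extensions have first and second derivatives bounded independently of the dimension. The same holds for $\chi$.

*The weights.* A non-negative function whose Hessian has norm at most $c'$ has squared gradient norm at most $2c'$ times its value. Hence there is a universal $c\ge1$ with $\|\nabla^2\theta_i\|\le c$ and $\|\nabla\theta_i\|\le c\sqrt{\theta_i}$.

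Define $\pi^{(0)}=(1)$ and $\pi^{(i)}=((1-\theta_i)\pi^{(i-1)},\theta_i)$, so that $\pi=\pi^{(n+1)}$. Move along a line at unit speed, and let $b_i$ be the speed of $z_i$. Then $\sum_ib_i^2\le1$.

Put $X_i=\|\dot\pi^{(i)}\|_1$ and $Z_i=\|\ddot\pi^{(i)}\|_1$. The recursion gives
$$X_i\le(1-\theta_i)X_{i-1}+2c\sqrt{\theta_i}\,b_i.$$
By Cauchy–Schwarz, $X_i^2\le(1-\theta_i)X_{i-1}^2+4c^2b_i^2$, so $X_i\le2c$. Next,
$$Z_i\le(1-\theta_i)Z_{i-1}+2|\dot\theta_i|X_{i-1}+2|\ddot\theta_i|\le(1-\theta_i)Z_{i-1}+2c^2\theta_i+4c^2b_i^2.$$
By induction, $Z_i\le2c^2+4c^2\sum_{l\le i}b_l^2$. Thus
$$\|\dot\pi\|_1\le2c,\qquad\|\ddot\pi\|_1\le6c^2.\tag{4}$$

We also have
$$\frac{\partial\pi}{\partial\theta_i}=\prod_{l>i}(1-\theta_l)\cdot(-\pi^{(i-1)},1,0,\dots,0).$$
Consequently
$$\Big\|\frac{\partial\pi}{\partial\theta_i}\Big\|_1\le2,\qquad\sum_j\|\nabla\pi_j\|^2\le2c^2\sum_i\pi_i\le2c^2.\tag{5}$$

*Part (i).* The first two terms of (2) have a block diagonal Hessian of norm $O(1)$. The last term has the form $\sum_j\pi_jV_j$, where each $V_j$ and its first two derivatives are $O(\alpha)$. By (4), its second derivative along any unit direction is $O(\alpha)$.

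The sample gradient is affine in the samples, so it is unbiased. The samples are independent across $j$, so by (5) its variance is at most
$$9\sum_j\big(9\|\nabla\pi_j\|^2+\pi_j^2\big)\varsigma^2=O(\varsigma^2).$$

Near $x=0$ we have $\pi_0=1$, and all the $\Psi$ terms vanish. Since $w_r^0=0$, it follows that $\|\nabla F_r(0)\|=O(1)$.

Finally,
$$F=\tfrac12\|x\|^2-K_0\sum_j\Psi(s_j)-\sum_{j=0}^n\pi_jU_j,\qquad U_j=\langle w^j,\chi(y)\rangle+\Gamma(\|y-w^j\|)\Omega(s_{j+1}).$$
Here $|U_j|\le U:=3+\Omega(0)$. Set $K_0=2+2U\sup|\theta'|$. Then $F(0)\le0$ and $F\ge-K_0\Psi(0)(n+1)-U$.

*Part (ii).* Let $j$ be the largest index with $s_j<1/4$, or $j=0$ if there is none. By assumption $j\le n$. Let $\partial_i$ be the derivative that moves $z_i$ directly away from $e_i$ at unit speed. Note that $\partial_i(\frac12\|x\|^2)\ge s_i-1$.

Suppose first that $j\ge1$ and $s_j>1/8$. Using $\Omega'\le0$ and (5),
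$$\partial_jF\ge-1+K_0-2U\sup|\theta'|=1.$$

Otherwise $\pi_j=1$. Then, for some $\beta\ge0$,
$$\nabla_yF=y-D\chi(y)^\top w^j+\beta(y-w^j).$$
If $\|y\|>2$, then $\beta=0$ and this vector has norm at least $1$. If $\|y\|\le2$, it equals $(1+\beta)(y-w^j)$. So the claim holds unless $\|y-w^j\|<1/400$.

In that remaining case $\Gamma(\|y-w^j\|)=1$. Since $s_{j+1}\ge1/4$, we have $\theta'(s_{j+1})=0$. Together with $\Psi'\le0$, this gives
$$\partial_{j+1}F\ge s_{j+1}-1-\Omega'(s_{j+1})\ge1.\qquad∎$$

### B.3 Proof of Lemma 3

Fix a finitely supported prior on $\mathcal P_{d'}(S,\alpha,\varsigma)$. For each stage $j\in[n]$, draw $q$ independent instances from it, and let $v^{j,1},\dots,v^{j,q}$ be their means over $S$.

A stage-$j$ sample of worker $r$ is the concatenation of one sample from each of these instances, divided by $\sqrt q$. Thus
$$w^j=q^{-1/2}(v^{j,1},\dots,v^{j,q}).$$
Draw the keys independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. The resulting instance is admissible. Draw all samples and all channel randomness in advance.

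*Step 1: truncated functions.* For $0\le j\le n$, obtain $F_r^{[j]}$ from $F_r$ by replacing $\theta_i$ and $\Psi(s_i)$ with zero for all $i>j$, and deleting the term containing $\Gamma(\|y-w^j\|)$. Truncate the sample functions in the same way, and put $F_r^{[n+1]}=F_r$. We use three properties.

(a) Level $j$ does not involve the keys or data of stages after $j$.

(b) At level $j$, stage-$j$ data enter only through a worker's own samples, and only if $r\in S$.

(c) Suppose that $s_i\ge1/2$ for all $i>j$, and that $r\in S$ or $\|y-w^j\|\ge1/200$. Then the true and truncated sample gradients agree at $x$, because every deleted factor vanishes there together with its gradient.

*Step 2: an ideal run.* We run the algorithm with a level counter $j$, initially zero.

At the start of a round, define the *level-$j$ forecast* of a worker. This is the list of points it would query from now until round $T$ if it downloaded in this round, never downloaded again, and received its answers from $F_r^{[j]}$. Over all workers and rounds, one forecast each gives at most $\Lambda$ points.

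Before $A_t$ is drawn, repeat the following step as long as it applies: if $j\le n$ and the level-$j$ forecast of some $r\notin S$ contains a point with $\|y-w^j\|<1/200$, increase $j$ by one.

Then play the round. A worker that downloads is answered at the current level until its next download. Its queries during that period form a prefix of its forecast. In particular, a worker outside $S$ never opens the lock of the level at which it is answered.

*Step 3: the ideal run is almost always the real run.* Call the run *bad* if either of the following occurs.

- For some $i$, a forecast at the level in force when a round is played has level below $i$ and contains a point with $s_i<1/2$.
- The counter ends below $n+1$ and the output has $s_{n+1}<1/2$.

For a fixed $z$, the inequality $\|z-e_i\|<1/2$ implies $\langle e_i,z/\|z\|\rangle>\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3d_0/8}$.

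By (a), the run and its forecasts do not use $e_i$ until the counter reaches $i$. A union bound therefore gives
$$\Pr[\text{bad}]\le((n+1)\Lambda+1)e^{-3d_0/8}\le0.01.$$

If the run is not bad, then (c) and induction over the queries show that it coincides with the real run. By Markov's inequality and Lemma 2(ii), the real output has $s_{n+1}<1/4$ with probability at least $0.99$. So the counter reaches $n+1$ with probability at least $0.98$.

Let $\tau_j$ be the round at whose start the counter reaches $j$, and put $h=\lfloor100T/n\rfloor$. When the counter reaches $n+1$, the durations $\tau_{j+1}-\tau_j$ sum to at most $T$. At most $n/100$ of them can then exceed $h$. For an independent uniform $j\in[n]$,
$$\Pr\big[\tau_{j+1}\le\min\{\tau_j+h,T\}\big]\ge0.97.\tag{6}$$

*Step 4: embedding a real instance.* We are given an instance drawn from the prior. Using the seed, choose $j\in[n]$ and $i\in[q]$ uniformly. The given instance serves as copy $i$ of stage $j$. The keys, all other instances, and their samples come from the seed.

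Every party simulates the ideal run, including its channel, until the counter reaches $j$. By (a), this needs neither the given instance nor communication. If the counter never reaches $j$, the master outputs zero.

Otherwise the parties freeze the counter at $j$ and continue for $\min\{h,T-\tau_j\}$ rounds on the real channel. This is a legal estimation protocol. Indeed, a worker uses level $j$ only after a real download, and by (b) it then needs one real sample per local step.

The channel is memoryless, so the continuation has the law of the ideal run with the counter frozen at $j$. That run agrees with the ideal run until the counter of the latter leaves $j$.

By (b), the view of a worker outside $S$ is determined by the seed and the transcript. The master can therefore compute the level-$j$ forecasts of these workers at the starts of rounds $\tau_j,\dots,\min\{\tau_j+h,T\}$.

Let $\mathcal L$ be the list of their $y$-parts, written as $y=q^{-1/2}(y^1,\dots,y^q)$. Then $|\mathcal L|\le\Lambda$. By (6), with probability at least $0.97$ some $y\in\mathcal L$ satisfies
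$$\frac1q\sum_{l=1}^q\|y^l-v^{j,l}\|^2<\frac1{200^2}.\tag{7}$$
The given instance and the decoys have the same law. Hence $i$ is independent of $(\mathcal L,v^{j,1},\dots,v^{j,q})$.

*Step 5: selecting from the list.* Define the losses $\mathrm{loss}_l(y)=\mathbf 1\{\|y^l-v^{j,l}\|>1/20\}$. A vector satisfying (7) has average loss at most $0.01$.

Define distributions on $\mathcal L$ by
$$\mu_l(y)\propto\exp\Big(-\sqrt{8\ln\Lambda/q}\ \sum_{l'<l}\mathrm{loss}_{l'}(y)\Big).$$
The exponential weights bound [CL06, Theorem 2.2] states that, for at most $\Lambda$ experts and any losses in $[0,1]$,
$$\frac1q\sum_l\mathbb E_{y\sim\mu_l}\mathrm{loss}_l(y)\le\min_{y\in\mathcal L}\frac1q\sum_l\mathrm{loss}_l(y)+\sqrt{\frac{\ln\Lambda}{2q}}.$$
When some $y\in\mathcal L$ satisfies (7), the right side is at most $0.02$.

The master knows $v^{j,l}$ for $l<i$, so it can draw $y\sim\mu_i$ and output $y^i$. By the independence of $i$, its failure probability is at most $0.03+0.02<0.1$. ∎

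### B.4 Proof of Theorem 2

Put $u=40000\epsilon$, $\beta_0=2C_0u$, $\epsilon_1=2\beta_0$ and $\varsigma=\sigma/\beta_0$. We bound both terms of $\Phi_{d'}(\epsilon_1)$.

*The price term.* Radii $a\le\epsilon_1$ contribute nothing. So let $\epsilon_1<a\le L\Delta/\epsilon_1$, and set
$$\alpha=\frac{2a}{\beta_0},\qquad n=\Big\lceil\frac{L\Delta}{a\epsilon_1}\Big\rceil\le\frac{2L\Delta}{a\epsilon_1},\qquad\varrho=\frac{C_0\alpha u}L.$$
Both $q$ and $d_0$ are $O(\ell)$. For large $C$ we therefore have $qd'+(n+1)d_0\le d$.

For an admissible instance, define $f^{(r)}(x)=u\varrho F_r(x/\varrho)$, and scale the sample functions likewise. By Lemma 2(i), these functions are $L$-smooth. Their gradient variance is at most $(C_0u\varsigma)^2\le\sigma^2$, and $\|\nabla f^{(r)}(0)\|\le C_0u\le G$. Their initial gap is at most
$$u\varrho C_0n\le\frac{2C_0^2u^2}{\beta_0^2}\Delta\le\Delta.$$

The assumed optimizer thus achieves $\mathbb E\|\nabla F\|\le\epsilon/u=1/40000$.

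Split the workers into two sets of sizes $\lfloor R/2\rfloor$ and $\lceil R/2\rceil$. Apply Lemmas 3 and 1 with each set in the role of $S$. The overall mean is a convex combination of the two partial means, so it can be estimated with mean squared error at most $2\beta_0^2\le\epsilon_1^2$.

This proves $M_{d'}(a,\epsilon_1)=O(\ell^2T/n)$, and hence
$$\frac{L\Delta}{a\epsilon_1}M_{d'}(a,\epsilon_1)=O(\ell^2T).$$

*The initial term.* Given an instance of $\mathcal P_{d'}([R],2G/\beta_0,\varsigma)$, embed $\mathbb R^{d'}$ in $\mathbb R^d$. Turn each sample $\xi$ into the function $\frac L2\|x\|^2-u\langle\xi,x\rangle$.

Assumptions 1–3 hold, because $u\varsigma\le\sigma$, $2uG/\beta_0\le G$ and $u^2/(2L)\le\Delta$. Also $\nabla f(x)=Lx-uv_{[R]}$.

If $x$ is the optimizer's output, then $Lx/u$ has expected error at most $1/40000$. So the class is $T$-easy, and Lemma 1 gives $M_{d'}(G,\epsilon_1)=O(\ell^2T)$. ∎

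## Appendix C: Omitted Details from Section 4

**Recentering.** Put $w_r=\nabla f^{(r)}(x_k)-\nabla f^{(r)}(x_{k^-})$, with mean $\bar w$, and let $a=2^{\nu(k)}\epsilon$. Assumptions 1 and 4 give $\|w_r-\bar w\|\le a$ and $\|\bar w\|\le aL/\zeta$.

Start with $\hat w=0$. For $i=\lceil\log_2(L/\zeta)\rceil,\dots,0$, put $\beta=2^ia$ and do the following.

1. Run $\mathrm{Mean}(2a,\epsilon_0)$ a total of $O(\ell_0)$ times on the vectors $(a/\beta)(w_r-\hat w)$, clipped to norm $2a$.
2. Combine the outputs by the median trick with $\delta=2\epsilon_0$.
3. Add $\beta/a$ times the result to $\hat w$.

Finally, project $\hat w$ onto the ball of radius $aL/\zeta$.

If $\|\hat w-\bar w\|\le\beta$ before a pass, no clipping occurs. Unless the median trick fails, the error after the pass is at most $6\epsilon_0\beta/a\le\beta/2$. The last pass leaves error at most $6\epsilon_0$.

With $O(\ell_0)$ repetitions, the total failure probability is at most $\epsilon_0\zeta/(2aL)$. So $\mathbb E\|\hat w-\bar w\|\le7\epsilon_0$, at a cost of $O(\ell_0^2)M_d(2a,\epsilon_0)$ rounds.

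**Proof of Theorem 3(i).** Let $E_k=\|g_k-\nabla f(x_k)\|$. Telescoping as in Appendix B.1 gives $\mathbb EE_k\le7(J+1)\epsilon_0\le\epsilon/10$.

Write $p=p(x_k)$ and $v=\nabla f_\lambda(x_k)$. The function $\varphi_r$ is $20\zeta$-strongly convex and $23L$-smooth. Moreover,
$$\nabla\varphi_r(p)=\nabla(f^{(r)}-f)(p)-\nabla(f^{(r)}-f)(x_k)+g_k-\nabla f(x_k).$$
This has norm at most $\zeta\|p-x_k\|+E_k$. The minimizer $p_r^*$ of $\varphi_r$ therefore satisfies
$$\lambda\|p_r^*-p\|\le\|v\|/20+1.1E_k.$$

After $H\ge4L/\zeta$ gradient steps, $\|p_r-p_r^*\|\le\|x_k-p_r^*\|/25$. Combining the two bounds gives
$$\|\lambda(x_k-p_r)-v\|\le0.1\|v\|+1.2E_k.$$

By (3), each normalized displacement has inner product at least $0.8\|v\|-2.4E_k$ with $v$. Conditionally on the past, $\hat u$ estimates their mean with expected error at most $0.3$. Thus the conditional expectation of $\langle v,\hat u\rangle$ is at least $0.5\|v\|-2.4E_k$.

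Substituting $p$ in the definition of $f_\lambda(x_{k+1})$ gives
$$f_\lambda(x_{k+1})\le f_\lambda(x_k)-\eta\langle v,\hat u\rangle+\frac{\lambda\eta^2}2.$$
Since $f_\lambda(0)-\inf f_\lambda\le\Delta$, summing yields
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f_\lambda(x_k)\|\le\frac{2\Delta}{\eta K}+0.48\epsilon+\lambda\eta\le\epsilon.$$

To count rounds, note that $K\epsilon\le1408\,\zeta\Delta/\epsilon\le\zeta\Delta/((J+1)\epsilon_0)$. Every radius $2a=2^{\nu+1}\epsilon$ with $\nu<J$ thus lies in the range of the supremum in $\Phi_d^\zeta(\epsilon_0)$. The number of recenterings at this radius is
$$\frac{K\epsilon}{2a}\le\frac1{J+1}\cdot\frac{\zeta\Delta}{2a\,\epsilon_0}.$$
All recenterings together cost $O(\ell_0^2)\Phi_d^\zeta(\epsilon_0)$ rounds. The first call and the $K$ calls in step 2 cost $O(\Phi_d^\zeta(\epsilon_0))$. ∎

**Proof of Theorem 3(ii).** Problems with $(\zeta/2)$-smooth local functions satisfy Assumptions 1 and 4. For them,
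$$\|\nabla f(x)\|\le\|\nabla f(p(x))\|+\tfrac\zeta2\|x-p(x)\|\le2\|\nabla f_\lambda(x)\|.$$
Apply Theorem 2 with smoothness $\zeta/2$ and accuracy $2\epsilon$, and split the coordinates as for Corollary 1. The claim follows because $\Phi_d^\zeta(2\epsilon')\le\Phi_d^{\zeta/2}(\epsilon')$ for every $\epsilon'$. ∎

## Appendix D: Omitted Details from Section 5

We bound $M_d(a,\epsilon)$ for each channel. In every case the upper bound is $\tilde O(R\rho)$ for all $a$, so the initial term of (1) is dominated.

The lower bounds use radii $a=O(R\epsilon)$, which are in range. They are applied in Theorem 2 with dimension $d'$ and accuracy $C\epsilon$, which changes only logarithmic factors. At least one round is always needed when $a\ge2\epsilon$.

**Digital links, upper bound.** For $h$ rounds, each worker averages its samples. It clips the average to a polynomially large ball. In $h$ further rounds it sends $k$ random coordinates, chosen from the seed independently for each worker and rounded to $\tilde O(1)$ bits. Here $k\le d$ is as large as the bit budget allows.

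The master rescales by $d/k$ and averages. Clipping and rounding contribute an arbitrarily small fraction of $\epsilon$. The remaining mean squared error is at most
$$\frac{\sigma^2}{RhH}+\frac1R\Big(\frac dk-1\Big)\Big(a^2+\frac{\sigma^2}{hH}\Big).$$
Hence
$$M_d(a,\epsilon)=\tilde O\Big(1+s+\sqrt{\omega s}+\omega\min\Big\{1,\frac{a^2}{R\epsilon^2}\Big\}\Big),$$
which gives the stated price.

**Digital links, lower bound.** We use the Gaussian location bound of [BHÖ20]. Suppose that $R$ parties observe independent $N(\vartheta,(V/d)I_d)$ vectors, with $\vartheta$ in a centered cube of circumradius $r_0$. Each writes $k$ bits on a shared blackboard, interactively. Then the worst-case mean squared error is at least
$$c_0\min\Big\{r_0^2,\ \frac VR\max\Big\{1,\frac dk\Big\}\Big\},\tag{8}$$
for a universal $c_0>0$.

The bound is stated there for the case where the second term is the smaller one. The other case follows by decreasing $V$. It is proved for a fixed prior, so it allows a public seed. Choose $r_0$ with $c_0r_0^2=6\epsilon^2$.

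First, give all workers the law $N(\vartheta,(\sigma^2/d)I_d)$, with $a=r_0$. A worker's sample average is a sufficient statistic. So (8), with $V=\sigma^2/(hH)$ and $k=hB$, forces $h=\Omega(s+\sqrt{\omega s})$.

Second, give the workers noiseless vectors $v_r\sim N(\vartheta,(R\epsilon^2/d)I_d)$, with $a=r_0+2\sqrt R\epsilon$. The norm bound fails with probability at most $Re^{-d/2}$. The protocol's output, projected onto the cube, estimates $\vartheta$ with mean squared error at most
$$4\epsilon^2+4r_0^2Re^{-d/2}\le5\epsilon^2.$$
Now (8) forces $h=\Omega(\omega)$. This contributes $\Omega(\omega/\sqrt R)$ to the price.

**Asynchronous links.** A worker downloads during $h$ rounds and is heard during the next $h$ with probability $p_h=(1-(1-p)^h)^2$. Weighting the received vectors by $1/p_h$ gives mean squared error at most $a^2(1-p_h)/(Rp_h)$. So
$$M_d(a,\epsilon)=\tilde O\Big(1+\frac1p\min\Big\{1,\frac a{\epsilon\sqrt R}\Big\}\Big).$$

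Conversely, let all workers hold the same vector $\pm v$, with $\|v\|=2\epsilon$ and a random sign. The master learns nothing unless some worker downloads and is then heard. In $h$ rounds this has probability at most $R(ph)^2$. Hence $h=\Omega(1/(p\sqrt R))$.

**Client selection.** Sampling workers without replacement gives $M_d(a,\epsilon)=O(1+\min\{R,a^2/\epsilon^2\}/b)$.

Conversely, give the workers independent random signs times a fixed vector of norm $a=2\sqrt R\epsilon$. If at most $R/2$ workers are heard, the conditional variance of the mean is at least $2\epsilon^2$. So $M_d(a,\epsilon)\ge R/(2b)$.

**Over-the-air aggregation, upper bound.** For $a\le R\epsilon$, apply a public random rotation. Except with polynomially small probability, all coordinates are then $\tilde O(a/\sqrt d)$. Clip them to this range and send each one $m$ times, scaled to full amplitude. The mean squared error is $\tilde O(a^2/(mR^2P))$, plus a negligible clipping term. Thus
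$$M_d(a,\epsilon)=\tilde O\Big(1+\frac dD\Big(1+\frac{a^2}{\epsilon^2R^2P}\Big)\Big).$$

For $a>R\epsilon$, round each coordinate to $\tilde O(1)$ bits. Send each bit as $\pm\sqrt P$, repeated $\tilde O(1+1/P)$ times. With high probability the master decodes the integer sum in every bit position. It projects the resulting estimate onto the ball of radius $a$. This gives $M_d(a,\epsilon)=\tilde O(1+\frac dD(1+1/P))$. The two bounds give the stated price.

**Over-the-air aggregation, lower bound.** Let the mean be uniform on $\{\pm2\epsilon/\sqrt d\}^d$. An estimate with mean squared error $\epsilon^2$ gets at least three quarters of the signs right on average. By Fano's inequality, the transcript must carry $\Omega(d)$ nats about the mean.

If every worker holds the mean, then $a=2\epsilon$, and a round carries at most $\frac D2\ln(1+R^2P)$ nats. This gives the term $d/D$, up to a logarithm.

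If one worker holds $R$ times the mean and the others hold zero, then $a=2R\epsilon$. The other workers' symbols are determined by the seed and the transcript, so a round carries at most $DP/2$ nats. This gives the term $d/(DRP)$. ∎
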